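# Sharp Bandwidth Thresholds for One-Unit Nonparametric ICA of Smooth Bounded Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-unit nonparametric ICA extracts a source by maximising a Parzen estimate of negative entropy on the unit sphere. We determine how this problem behaves near a source, given $n$ independent samples and a Gaussian kernel of bandwidth $h\propto n^{-\alpha}$, $0<\alpha<1$. We assume a fixed dimension, exact whitening, bounded sources with bounded densities, and a smooth target density that vanishes polynomially at the ends of its support. The maximiser is root-$n$ consistent exactly when $\alpha\le1/3$, and we find its limit law for every $\alpha\neq1/3$. The contrast has one local maximum near the source if $\alpha<2/5$, and polynomially many if $\alpha>2/5$. The approximate Newton method of Shen, Hüper and Smola loses its speed at $\alpha=1/3$, and a corrected scalar Hessian restores it for all $\alpha<2/5$. For $\alpha>2/5$ their method stalls at an error polynomially larger than that of the maximiser.

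## 1 Introduction

Independent Component Analysis (ICA) recovers independent signals from their linear mixtures [1,2]. Most methods optimise a contrast function. Nonparametric contrasts, such as the Parzen entropy estimate used in [3], avoid a guess at the source distributions, but require a bandwidth instead.

Shen, Hüper and Smola [4] optimised the one-unit Parzen contrast by a Newton-like method, ANNICA, in which a scalar replaces the Hessian. They proved local quadratic convergence in an ideal model, where the bandwidth is fixed and empirical means factorise over the sources. Real samples do not factorise, and the bandwidth must shrink if the contrast is to approach the entropy. For which bandwidths, then, is the contrast accurate, and for which can it be optimised?

Earlier work answers parts of this question. The exact entropy has a strict local minimum at each regular non-Gaussian source, with possible spurious minima elsewhere [5]. False optima caused by sampling were observed for spacing estimates in [6]. Efficient estimation with spline scores is treated in [7], and kurtosis methods in high dimension in [8]. Closest to our problem, Hall [9] proved root-$n$ consistency of kernel projection pursuit for a range of bandwidths. For average derivatives, Cattaneo, Crump and Jansson [10] showed that a degenerate quadratic term takes over at small bandwidths, which is also the mechanism behind our first threshold. We know of no earlier analysis of the regime in which the Parzen contrast ceases to be locally concave.

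In this paper we treat all bandwidths $h=h_0n^{-\alpha}$ with $0<\alpha<1$. We work in a fixed neighbourhood of a source, with $m$ sources, $m$ fixed, under exact whitening and the smoothness and boundedness assumptions of Section 2. The table summarises the results. Local maxima are counted at resolution $h$, ANNICA starts at a small fixed angle from the source, and $\approx$ hides a factor $n^{o(1)}$.

| Range | Local maxima | Error of the maximiser | ANNICA |
|---|---|---|---|
| $0<\alpha<\frac13$ | one | $n^{-1/2}$ | converges, contraction factor $\to0$ |
| $\frac13<\alpha<\frac25$ | one | $n^{-1}h^{-3/2}$ | converges, contraction factor $\to1$ |
| $\frac25<\alpha<\frac23$ | $\approx(nh^{5/2})^{1-m}$ | $(n^2h\log n)^{-1/4}$ | stalls at error $\approx n^{-1}h^{-3/2}$ |
| $\frac23\le\alpha<1$ | $\approx h^{1-m}$ | $(n^2h\log n)^{-1/4}$ | stalls at error $n^{-o(1)}$ |

The main step is to show that, for small bandwidths, the contrast behaves like a parabola plus an explicit stationary Gaussian field. Such landscapes are a standard model of glassy systems [11]. Here the field has amplitude $o(n^{-1/2})$, so it is invisible in the first-order theory of entropy estimation.

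Sections 2 and 3 describe the model and the algorithm. Section 4 establishes the structure of the sample contrast. The thresholds are derived in Section 5 and illustrated in Section 6.

## 2 Linear ICA Model

### 2.1 Linear Mixtures

Fix $m\ge2$ and put $d=m-1$. We observe $n$ independent samples of an invertible mixture of $m$ independent sources with zero mean and unit variance. The data are assumed to be whitened with the true covariance. By orthogonal equivariance we may then take the mixing matrix to be the identity, as in [4].

Thus $w_1,\dots,w_n$ are independent copies of $w=(S,X)$, with law $P$. Here $S$ is the source to be extracted and $X\in\mathbb R^d$ collects the others. We assume throughout:

**(A1)** $X$ is bounded and has a bounded density.

**(A2)** The density $p\in C^3(\mathbb R)$ of $S$ is positive on a bounded open interval $\Omega$ of length $\ell$ and zero elsewhere. For some $C,c,\beta>0$,
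$$|p^{(j)}|\le Cp^{1-j/4}\quad(j=1,2,3),\qquad p(s)\ge c\operatorname{dist}(s,\partial\Omega)^\beta\quad(s\in\Omega).$$

For example, take a beta density with both parameters at least 5, multiply it by a function that is smooth and positive on $[0,1]$, and standardise. Skewed and multimodal sources are therefore included. Put $J=\int p'^2/p$ and $\kappa=J-1$. Since $S$ is not Gaussian, the Cauchy–Schwarz inequality gives $\kappa>0$.

We parametrise directions by $x(\theta)=(x_1,\theta)$, where $x_1=\sqrt{1-|\theta|^2}$ and $|\theta|\le3/4$. The *error* $|\theta|$ is the sine of the angle to the source. The projection $y=x(\theta)^\top w$ has density $p_\theta(y)=x_1^{-1}\mathbb E\,p((y-\theta^\top X)/x_1)$. By Jensen's inequality, its partial derivatives in $(\theta,y)$ satisfy
$$|\partial^jp_\theta|\le Cp_\theta^{1-j/4},\qquad j\le3.\tag{1}$$
In particular, $p_\theta^{1/4}$ is Lipschitz.

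### 2.2 The Contrast Function

Let $\phi$ be the standard Gaussian density, and let $h=h_0n^{-\alpha}$ with $h_0>0$ and $0<\alpha<1$. With $y_i=x(\theta)^\top w_i$ and $t_{ij}=(y_i-y_j)/h$, the contrast of [4, Eq. (6)] is
$$f_n(\theta)=\frac1n\sum_{i=1}^n\log\frac{N_i}{nh},\qquad N_i=\sum_{j=1}^n\phi(t_{ij}).\tag{2}$$
The conditional mean of $N_i$ given $y_i=y$ is
$$\lambda(y)=\lambda_\theta(y)=\phi(0)+(n-1)\int\phi\Big(\frac{y-z}h\Big)p_\theta(z)\,dz.$$
We split the contrast into its mean, a linear part and a remainder:
$$f_n=\bar f_n+L_n+Z_n,\qquad\bar f_n=\mathbb Ef_n,\qquad L_n=\frac1n\sum_i\big(\log\lambda(y_i)-\mathbb E\log\lambda(y_i)\big).\tag{3}$$
The relevant scales are
$$\sigma=\frac1{n\sqrt h},\qquad\rho=\frac\sigma{h^2}=\frac1{nh^{5/2}},\qquad r_n=\min\Big(1,\frac\sigma h\Big).$$
We also write $\psi=\phi-\frac12\phi*\phi$, and $\|\cdot\|$ for the norm of $L^2(\mathbb R)$.

## 3 The Approximate Newton Method on the Unit Sphere

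ANNICA is the iteration $x^+=(x+\xi)/|x+\xi|$ with $\xi=-\operatorname{grad}f_n(x)/\tau(x)$. With the bandwidth written out, the scalar of [4, Eq. (21)] is
$$\tau=\frac1n\sum_i\left[-\frac{\big(\sum_j\phi'(t_{ij})\big)^2}{h^2N_i^2}+\frac{2\sum_j\phi''(t_{ij})}{h^2N_i}-\frac{\sum_jt_{ij}\phi'(t_{ij})}{N_i}\right].$$
We also consider a corrected scalar, whose cost is of the same order:
$$\tau^*=\tau+\frac1{nh^2}\sum_i\left[\frac{2\phi(0)}{N_i}-\frac{\sum_j\phi'(t_{ij})^2}{N_i^2}\right].\tag{4}$$

The last $d$ coordinates of the Riemannian gradient are $(I-\theta\theta^\top)\nabla f_n(\theta)$. Hence, when $|\xi|\le1$, one step reads
$$\theta^+-\theta=-\tau^{-1}\big(I+O(|\theta|+|\xi|)\big)\nabla f_n(\theta),\qquad|\xi|\le|\nabla f_n(\theta)|/|\tau|.\tag{5}$$

## 4 Structure of the Sample Contrast

### 4.1 Preliminaries

The constants $C,c>0$ may change from line to line. Following [12], we write $Y\prec b$, or $Y=O_\prec(b)$, if for all $\eta,D>0$ we have $\mathbb P(|Y|>n^\eta b)\le n^{-D}$ for large $n$, uniformly in the parameters. If $Y$ is Lipschitz in a bounded parameter with a constant polynomial in $n$, a fine net makes such a bound simultaneous in that parameter. Kernel values at distances above $h\log n$ are smaller than every power of $n$, and we drop them without comment.

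We use four tools.

*Cells.* Cut the line into cells of length $h$. On a cell $Q$ we have $\lambda\ge\phi(1)(n-1)\int_Qp_\theta$. Likewise, $N_i$ is at least $\phi(1)$ times the number of points in the cell of $y_i$. Therefore
$$n\int_Q\frac{p_\theta}\lambda\le C,\qquad\sum_{y_i\in Q}\frac1{N_i}\le C.\tag{6}$$
Summing over cells gives $\mathbb E[1/\lambda(y_1)]\le C/(nh)$. It also gives $\sum_i\phi((y-y_i)/h)/N_i\le C$ for every $y$ and every configuration of points.

*Bernstein's inequality.* Let $\nu=\sum_{i<n}(\delta_{w_i}-P)$, and let $y'$ denote the projection of $w'$. If $b(w')^2\le C\phi((y-y')/h)$, then
$$\int b\,d\nu\prec\lambda(y)^{1/2}.\tag{7}$$
Note that $\phi^2$, $\phi'^2$ and $\psi^2$ are all at most $C\phi$.

*A moment inequality.* Let $Y$ be a function of $w_1,\dots,w_n$, and obtain $Y^{(i)}$ by replacing $w_i$ with an independent copy $w_i'$. By [13, Theorem 2], for $q\ge2$,
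$$\mathbb E|Y-\mathbb EY|^q\le C_q\,\mathbb E\Big(\sum_i(Y-Y^{(i)})^2\Big)^{q/2}.$$
Suppose that $Y$ is polynomially bounded and $Y-Y^{(i)}\prec b(w_i)+b(w_i')$, where $b\ge0$ is deterministic and $\sup b\ge n^{-C}$. Then
$$Y-\mathbb EY\prec(n\,\mathbb Eb^2)^{1/2}+\sup b.\tag{8}$$

*Interpolation.* For $j<k$, with suprema over the ball of radius $r$ about $\theta$, Taylor's formula gives
$$|\partial^jg(\theta)|\le C_k\big(r^{-j}\sup|g|+r^{k-j}\sup|\partial^kg|\big).\tag{9}$$

All bounds on derivatives below are asserted for $|\theta|\le1/2$. We write $T=\sum_i\log N_i$.

### 4.2 The Three Parts of the Contrast

**Lemma 4.1.** *We have $\nabla\bar f_n(0)=0$ and $\nabla^2\bar f_n(\theta)=-\kappa I+O(|\theta|+n^{-c})$.*

*Proof.* Let $F(\theta)=\int p_\theta\log p_\theta$. By (1), $F$ has bounded third derivatives. At $\theta=0$ we have $\nabla_\theta p_\theta=0$ and $\nabla_\theta^2p_\theta=(p''+(yp)')I$. Since $\mathbb ET=\int T\prod_ip_\theta(y_i)\,dy_i$, the first identity gives $\nabla\bar f_n(0)=0$. The second gives $\nabla^2F(0)=-\kappa I$ by integration by parts, as in [5]. By (9), it remains to prove
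$$\bar f_n-F=O(n^{-c})\qquad\text{and}\qquad\partial^3\bar f_n\prec1.$$

Both $N_n$ and $\lambda(y_n)$ lie in $[\phi(0),n]$, so (7) gives $\log(N_n/\lambda(y_n))\prec\lambda(y_n)^{-1/2}$. The last quantity has mean $O((nh)^{-1/2})$. Moreover $\lambda/(nh)=p_\theta+O(\varepsilon)$ with $\varepsilon=h+1/(nh)$. Splitting the integral at the level $p_\theta=\sqrt\varepsilon$ yields $\int p_\theta\log(\lambda/nh)=F+O(\sqrt\varepsilon\log n)$. This proves the first bound.

For the second, differentiate the product of densities three times. There are $O(n^k)$ terms in which exactly $k$ factors are differentiated, say those of $y_1,\dots,y_k$, with orders $j_1+\dots+j_k=3$. Each differentiated density has integral zero. We may therefore replace $T$ by its mixed difference $D_kT$ with respect to inserting these $k$ points into the other $n-k$.

By (6), $|D_1T|\le C\log n$. For $k=2,3$, taking mixed differences of the logarithm gives
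$$|D_kT|\le C\sum_{i>k}\prod_{a\le k}\frac{\phi(t_{ia})}{N_i^\circ}+C\sum_{a\le k}\ \prod_{b\le k,\,b\ne a}\frac{\phi(t_{ab})}{N_a^\circ},$$
where $N_i^\circ=\phi(0)+\sum_{j>k,\,j\ne i}\phi(t_{ij})$. This is negligible unless $y_1,\dots,y_k$ are within $2h\log n$ of each other.

Now use finer cells, of length $h/\log n$. Let $\pi_a$ be the probability of the cell containing $y_a$, and put $\Lambda_a=1+n\pi_a$. Moving $y_a$ within its cell changes each non-negligible kernel value by a bounded factor. Chernoff's bound on the cell count therefore gives
$$\phi(t_{ia})/N_i^\circ\prec1/\Lambda_a,\qquad\phi(t_{ab})/N_a^\circ\prec1/\max(\Lambda_a,\Lambda_b).$$
In the first sum, apply (6) to the factor with the smallest $\Lambda_a$. Both sums then satisfy
$$D_kT\prec\frac{\min_a\Lambda_a}{\prod_a\Lambda_a}\le\prod_a\Lambda_a^{-(k-1)/k}.$$

By (1) and Hölder's inequality, $|\partial^jp_\theta|$ has integral at most $Ch^{j/4}\pi_a^{1-j/4}$ over a cell. So each $k$-tuple of cells contributes to $\partial^3\bar f_n$ an amount
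$$\prec\prod_ah^{j_a/4}\pi_a^{1/k-j_a/4}\le Ch.$$
Here we used $\pi_a\le Ch$ and $j_a\le4/k$. The number of relevant tuples is $\prec1/h$, so $\partial^3\bar f_n\prec1$. □

**Lemma 4.2.** *We have $\partial^jL_n\prec n^{-1/2}$ for $j\le2$, and $\sqrt n\,\nabla L_n(0)\Rightarrow\mathcal N(0,JI)$.*

*Proof.* The case $j=0$ follows from $|\log\lambda|\le C\log n$. By Jensen's inequality, $q=\lambda/(nh)$ also satisfies (1). For $j=1,2$, the $j$th derivatives of $\theta\mapsto\log\lambda_\theta(y_i)$ are thus at most $Cq(y_i)^{-j/4}$. Since $\mathbb E[1/q]\le C$ and $1/q\le Cnh$, Bernstein's inequality proves the bounds.

At $\theta=0$ the gradient of the summand is $(\lambda_0'/\lambda_0)(S)X$. It converges pointwise to $(p'/p)(S)X$ and has a bounded fourth moment. It therefore converges in $L^2$, and the central limit theorem applies. □

To analyse $Z_n$, let $\Delta(y)$ be the increase of $T$ when a point with projection $y$ is added to $w_1,\dots,w_{n-1}$.

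**Lemma 4.3.** *Put $\delta(y)=\min\{1,\ \lambda(y)^{-1}+h^2p_\theta(y)^{-1/2}\}$. Then*
$$\Delta(y)=\log\lambda(y)+1+\frac2{\lambda(y)}\int\psi\Big(\frac{y-y'}h\Big)d\nu(w')+O_\prec(\delta(y)).\tag{10}$$

*Proof.* Write $\phi_i=\phi((y-y_i)/h)$ and $e(z)=\int\phi((z-y')/h)\,d\nu$. Then
$$\Delta(y)=\log\big(\lambda(y)+e(y)\big)+\sum_{i<n}\log\Big(1+\frac{\phi_i}{\lambda(y_i)+e(y_i)-\phi(0)}\Big).$$
By (6) and (7), every term of (10) is $\prec1$. We may thus assume $\delta=\delta(y)\le n^{-\eta}$ for an arbitrary fixed $\eta>0$. Write $\lambda=\lambda(y)$.

On the window $|z-y|\le2h\log n$, (1) gives
$$p_\theta(z)=p_\theta(y)\big(1+O_\prec(\sqrt\delta)\big),\qquad\lambda(z)=nh\,p_\theta(z)\big(1+O(\delta)\big).$$
By Bernstein's inequality, $e$, $he'$ and the $\nu$-masses of subintervals are all $\prec\sqrt\lambda$, uniformly on the window. Since $\sum_i\phi_i\prec\lambda$ and $1/\lambda\le\delta$, Taylor expansion yields
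$$\Delta(y)=\log\lambda+\frac{e(y)}\lambda+\sum_i\frac{\phi_i}{\lambda(y_i)}-\frac1{\lambda^2}\sum_i\phi_ie(y_i)+O_\prec(\delta).$$
The first sum has mean $1+O_\prec(\delta)$. By (7), its fluctuation is $e(y)/\lambda+O_\prec(\delta)$.

In the second sum, write the empirical measure as $(n-1)P+\nu$. The part against $\nu$ is $\prec\lambda$ by integration by parts. The other part equals
$$\lambda\int\phi(t)e(y+ht)\,dt+O_\prec(\sqrt\delta\,\lambda^{3/2})=\lambda\int(\phi*\phi)\Big(\frac{y-y'}h\Big)d\nu+O_\prec(\delta\lambda^2).$$
Collecting terms gives (10). □

**Lemma 4.4.** *For each fixed $j\ge0$, we have $\partial^jZ_n\prec h^{-j}(\sigma+h^2n^{-1/2})$, simultaneously in $\theta$.*

*Proof.* By (10) and (7), we may apply (8) to $nZ_n$ with $b=\lambda^{-1/2}+\delta$. By (6), $n\mathbb Eb^2\le C(h^{-1}+nh^4)$. This settles $j=0$.

Next, $|\phi^{(k)}|\le C_k(\log n)^k(\phi+1/n)$, while $N_i$ and $\lambda$ are at least $\phi(0)$. Hence $|\partial^kZ_n|\le C_k(h^{-1}\log n)^k$ for $k\ge1$. Apply (9) with $r=hn^{-\eta}$, where $\eta$ is arbitrarily small and $k$ is large. □

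### 4.3 The Limiting Gaussian Field

Put $G_n(u)=Z_n(hu)/\sigma$. For $\alpha>1/5$, Lemma 4.4 says that $G_n$ and each of its derivatives are $\prec1$. Let $G$ be the centred stationary Gaussian field on $\mathbb R^d$ with covariance
$$\Gamma(u)=2\ell\;\mathbb E\,(\psi*\psi)\big(u^\top(X-X')\big),\tag{11}$$
where $X'$ is an independent copy of $X$. This field is smooth, and
$$\operatorname{Var}G(0)=2\ell\|\psi\|^2,\qquad\operatorname{Cov}\nabla G(0)=4\ell\|\psi'\|^2I.$$
By (A1), $|\Gamma(u)|\le C/|u|$. The spectral measure is proportional to the law of $\omega(X-X')$, where $\omega$ is independent with density proportional to $\hat\psi^2$. It is therefore absolutely continuous.

We need to compare $G_n$ with $G$ on polynomially large regions. The proof combines the martingale method for degenerate U-statistics [14] with Lindeberg replacement and smoothed maxima [15].

**Theorem 4.1.** *Let $\alpha>1/5$ and $\eta>0$. There is $c>0$ with the following property. Let*
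$$\Phi(g)=\min_a\max_b\,[\,g(u_{ab})-g(v_{ab})+c_{ab}\,]$$
*have polynomially many terms, with deterministic constants $c_{ab}$ and deterministic points of norm at most $n^{-\eta}/h$. Then, for large $n$,*
$$\mathbb P(\Phi(G_n)\le0)\le\mathbb P(\Phi(G)\le n^{-c})+n^{-c}.$$
*The same holds with $G_n$ and $G$ exchanged.*

*Proof. Step 1: reduction to a U-statistic.* Let $|\theta|\le n^{-\eta}$, and define $\zeta$ by $10(\beta+1)\zeta=\min(\eta,\alpha,1-\alpha)$. Let $\Omega_n$ consist of the points of $\Omega$ at distance at least $n^{-\zeta}$ from $\partial\Omega$. Put
$$\chi(w)=\frac{\mathbf 1\{S\in\Omega_n\}}{\sqrt{p(S)}},\qquad K_\theta(w,w')=\frac{\chi(w)\chi(w')}{nh}\,\psi\Big(\frac{y-y'}h\Big).$$
Then $B=\sup\chi^2\le Cn^{\beta\zeta}$. Let $\bar K_\theta$ be $K_\theta$ centred in each argument, and set $U(\theta)=\sum_{i\ne j}\bar K_\theta(w_i,w_j)$.

If $S\in\Omega_n$ and $|y-y'|\le h\log n$, then $|S-S'|=o(n^{-\zeta})$, and both $p(S')$ and $\lambda(y)/(nh)$ equal $p(S)(1+O(n^{-\zeta}))$. Hence (7) gives
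$$\int\Big[K_\theta(w,w')-\frac1{\lambda(y)}\psi\Big(\frac{y-y'}h\Big)\Big]d\nu(w')\prec\frac{n^{-\zeta}+\mathbf 1\{\operatorname{dist}(S,\partial\Omega)<2n^{-\zeta}\}}{\sqrt{\lambda(y)}}.$$
The event in the indicator projects into $O(n^{-\zeta}/h)$ cells, and outside it $\lambda(y)\ge n^\zeta$. Also, $U$ depends on $w_n$ only through $2\int K_\theta(w_n,\cdot)\,d\nu$. Applying (8) to $nZ_n-U$, with (10) and (6), we obtain
$$G_n(u)-\sqrt h\,U(hu)\prec n^{-\zeta/2}+(nh^5)^{1/2}+\sqrt h=O(n^{-c}).\tag{12}$$

*Step 2: martingale increments.* Put
$$Y_j^\theta(w)=\sum_{i<j}\big(K_\theta(w,w_i)-\mathbb EK_\theta(w,w_i)\big).$$
Then $\sqrt h\,U$ is the sum of the martingale differences $M_j(\theta)=2\sqrt h\,\big(Y_j^\theta(w_j)-\int Y_j^\theta\,dP\big)$. We have $|K_\theta|\le CB/(nh)$ and $\int|K_\theta(w,\cdot)|\,dP\le CB/n$. Bernstein's inequality gives $\sup_w|Y_j^\theta|\prec B(nh)^{-1/2}$, and so $M_j\prec Bn^{-1/2}$.

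For $\theta=hu$ and $\tilde\theta=h\tilde u$, the conditional covariance of $M_j(\theta)$ and $M_j(\tilde\theta)$ is $V_j=4h\operatorname{Cov}_P(Y_j^\theta,Y_j^{\tilde\theta})$. Replacing one sample changes $Y_j^\theta$ by $O(B/n)$ in $L^1(P)$. Thus (8) gives $V_j-\mathbb EV_j\prec B^2\sqrt h/n$. Moreover
$$\mathbb EV_j=4h(j-1)\big(\mathbb E[K_\theta K_{\tilde\theta}]+O(B^2/n^2)\big).$$

The weights $\chi$ cancel the density of $(S,S')$, so
$$\mathbb E[K_\theta K_{\tilde\theta}]=\frac1{n^2h^2}\,\mathbb E\iint_{\Omega_n^2}\psi\Big(\frac{x_1(s-s')}h+u^\top(X-X')\Big)\psi\Big(\frac{\tilde x_1(s-s')}h+\tilde u^\top(X-X')\Big)ds\,ds'.$$
Take the first argument as a new variable $t$ in place of $s'$. The second becomes $(\tilde x_1/x_1)t+v^\top(X-X')$, where $v=\tilde u-(\tilde x_1/x_1)u$. Since $\tilde x_1/x_1=1+O(n^{-\eta}|\theta-\tilde\theta|)$, we have $v=\tilde u-u+O(n^{-2\eta}|\tilde u-u|)$.

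The $t$-integral may be extended to $\mathbb R$ unless $s$ is within $n^{-\zeta}$ of an end of $\Omega_n$. Hence $2n^2h\,\mathbb E[K_\theta K_{\tilde\theta}]=\Gamma(v)+O(n^{-\zeta})$. As $\Gamma$ is Lipschitz and decays like $1/|u|$, we also have $\Gamma(v)=\Gamma(\tilde u-u)+O(n^{-\eta})$. Altogether,
$$V_j=s_j\Gamma(\tilde u-u)+O_\prec(n^{-1-c}),\qquad s_j=\frac{2(j-1)}{n(n-1)},\qquad\sum_js_j=1.$$

*Step 3: replacement.* Let $\Psi$ be a smooth function of the field values at polynomially many points. Suppose that the absolute values of its second and third partial derivatives sum to at most $A$. Replace $M_n,M_{n-1},\dots$ in turn by independent Gaussian vectors with covariances $s_j\Gamma$, and expand $\Psi$ to second order at each step. The first-order terms have mean zero. By Step 2, the total change in $\mathbb E\Psi$ is
$$\prec A\,(n^{-c}+B^3n^{-1/2}).$$

The function $-\mu^{-1}\log\sum_a\big(\sum_be^{\mu z_{ab}}\big)^{-1}$ differs from $\min_a\max_bz_{ab}$ by $O(\mu^{-1}\log n)$. By the chain rule, the absolute values of its $k$th partial derivatives sum to $O(\mu^{k-1})$. Compose it with a smooth step of width $1/\mu$, so that $A=O(\mu^3)$. Taking $\mu$ to be a small power of $n$ and using (12) proves both inequalities. □

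## 5 Bandwidth Thresholds for One-Unit ICA

Assumptions (A1) and (A2) remain in force. Let $\mathcal D=\{|\theta|\le r_0\}$, where $r_0>0$ is a sufficiently small constant independent of $n$. Let $\hat\theta$ maximise $f_n$ on $\mathcal D$. "With high probability" means with probability tending to one.

### 5.1 Accuracy of the Maximiser

**Theorem 5.1.** *The following limits hold as $n\to\infty$.*

*(i) If $\alpha<1/3$, then $\sqrt n\,\hat\theta\Rightarrow\mathcal N(0,J\kappa^{-2}I)$. If $\alpha=1/3$, then $\hat\theta=O_P(n^{-1/2})$.*

*(ii) If $1/3<\alpha<2/5$, then $nh^{3/2}\,\hat\theta\Rightarrow\mathcal N(0,4\ell\|\psi'\|^2\kappa^{-2}I)$.*

*(iii) If $\alpha=2/5$, then $\hat\theta/h\Rightarrow\arg\max_u\{G(u)-\frac12\kappa h_0^{5/2}|u|^2\}$.*

*(iv) If $2/5<\alpha<1$, then*
$$(n^2h\log n)^{1/4}\,\hat\theta\Rightarrow\mathcal N\Big(0,\ \frac{2\|\psi\|}\kappa\sqrt{\frac\ell{d(5\alpha-2)}}\;I\Big).$$

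*Proof.* Let $\alpha<2/5$, so that $\rho=O(n^{-c})$. By Lemmas 4.1, 4.2 and 4.4, with high probability
$$\nabla^2f_n(\theta)=-\kappa I+O(|\theta|+n^{-c}),\qquad\nabla f_n(0)=o(1).\tag{13}$$
Thus $f_n$ is strongly concave on $\mathcal D$, its only critical point there is $\hat\theta$, and
$$\hat\theta=(\kappa^{-1}I+o_P(1))\big(\nabla L_n(0)+\nabla Z_n(0)\big).$$

For $\alpha<1/3$, Lemma 4.4 gives $\nabla Z_n(0)=o_P(n^{-1/2})$. For $\alpha\ge1/3$, write $\nabla Z_n(0)=(\sigma/h)\nabla G_n(0)$. Apply Theorem 4.1 to the joint distribution function of the difference quotients at $0$ with step $n^{-c/2}$. Since $\partial^2G_n\prec1$, this shows that $\nabla G_n(0)\Rightarrow\nabla G(0)$. Together with Lemma 4.2, this proves (i) and (ii).

Now let $\alpha\ge2/5$. On $\mathcal D$ we have $\bar f_n(\theta)-\bar f_n(0)\le-\kappa|\theta|^2/4$, $L_n(\theta)-L_n(0)\prec n^{-1/2}|\theta|$ and $Z_n\prec\sigma$. Hence $\hat\theta\prec\sqrt\sigma$.

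On the ball $|u|\le\sqrt\rho\,n^\eta$, the variation of $L_n(hu)/\sigma$ is $\prec h^{1/4}n^\eta$. For small $\eta$, we therefore have on this ball, with high probability,
$$f_n(hu)/\sigma=\text{const}+G_n(u)-\frac{\kappa|u|^2}{2\rho}+O(n^{-c}).$$
Put $Y(u)=G(u)-\kappa|u|^2/(2\rho)$. Since $G$ grows at most like $\sqrt{\log|u|}$, the maximum of $Y$ also lies in this ball with high probability. After discretisation at mesh $1/n$, a difference of two suprema has the form treated in Theorem 4.1. So for any deterministic Borel sets $E_n$,
$$\mathbb P(\hat\theta/h\in E_n)\le\mathbb P\Big(\sup_{E_n}Y\ge\sup_{\mathbb R^d}Y-n^{-c}\Big)+o(1).\tag{14}$$

If $\alpha=2/5$, then $Y$ does not depend on $n$. A continuous Gaussian process on $\mathbb R^d$ whose increments have positive variance almost surely has at most one maximiser [16, Lemma 2.6]. Applying (14) to closed sets proves (iii).

For (iv) we use two classical facts [17, Sections 7 and 14]. Let $H$ be a smooth centred stationary Gaussian field with unit variance, nondegenerate gradient and covariance $o(1/\log|u|)$. First,
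$$\mathbb P\Big(\max_{[0,1]^d}H>t\Big)\sim C_Ht^{d-1}e^{-t^2/2}\qquad(t\to\infty).\tag{15}$$
Second, let $t_R\sim\sqrt{2d\log R}$ make the right side equal to $R^{-d}$. Then for each cube $Q$, as $R\to\infty$, the variable $t_R(\max_{RQ}H-t_R)$ converges to the Gumbel law of mass $|Q|$. This law has distribution function $\exp(-|Q|e^{-x})$.

Take $H=G/s$ with $s^2=\Gamma(0)$, and $R^2=s\rho/(\kappa\sqrt{d\log\rho})$. Then
$$t_R\big(Y(Rz)/s-t_R\big)=t_R\big(H(Rz)-t_R\big)-(1+o(1))|z|^2/2.\tag{16}$$
Maxima over finitely many separated cubes are asymptotically independent. Indeed, the cross-covariances are $O(1/R)=O(n^{-c})$, so Step 3 above, applied to two Gaussian vectors, allows us to set them to zero. By (15) and a union bound, (16) exceeds a fixed level with arbitrarily small probability on sufficiently thin corridors between the cubes, or sufficiently far from the origin.

Use fine cubes, and note that masses add under maxima of independent Gumbel variables. It follows that the suprema of (16) over a box $Q$ and over its complement converge jointly to independent Gumbel variables. Their masses are $\int_Qe^{-|z|^2/2}dz$ and $\int_{Q^c}e^{-|z|^2/2}dz$. They are almost surely different, and the first is larger with probability $\mathcal N(0,I)(Q)$.

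Since $t_Rn^{-c}\to0$, applying (14) to $RQ$ and its complement gives $\hat\theta/(hR)\Rightarrow\mathcal N(0,I)$. Substituting $\log\rho\sim(5\alpha/2-1)\log n$ proves (iv). □

### 5.2 Local Maxima

We next show that no long path can avoid the places where the noise is steep. Comparing the resulting gain with the range of the field rules out long ascent paths. A strategy of this kind was used for gradient curves of Gaussian entire functions in [18].

**Lemma 5.1.** *Let $\alpha>1/5$, $0<\eta<\alpha$ and $\varepsilon=n^{-\zeta}$, with $\zeta>0$ sufficiently small. With high probability, the following holds for all rectifiable paths in $\{|u|\le2n^{-\eta}/h\}$. If the endpoints are at distance $L\ge\sqrt d$, then the path spends length at least $c\varepsilon^2L$ in the set $\{|\nabla G_n|>\varepsilon/2\}$.*

*Proof.* Call a path a *crossing* if it runs from a point until it first reaches sup-norm distance 1 from that point. We claim that every crossing contains a point where $|\nabla G_n|>\varepsilon$.

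Fix an integer $k$. For some coordinate $j$, a crossing meets $k$ consecutive hyperplanes $\{u_j=i/k\}$, $i\in\mathbb Z$. Choose one intersection point on each, and round it within its hyperplane to a grid of mesh $\varepsilon$. At most $C_kh^{-d}\varepsilon^{-(d-1)k}$ tuples arise in this way.

Suppose that $|\nabla G_n|\le\varepsilon$ on the crossing. As $\partial^2G_n\prec1$, all $dk$ coordinate difference quotients of step $\varepsilon$ at the rounded points have modulus at most $\varepsilon^{1-1/(4d)}$. The existence of such a tuple is an event of the form $\{\Phi(G_n)\le0\}$. If $\zeta\le c/2$, with $c$ from Theorem 4.1 for $\eta/2$, we may replace $G_n$ by $G$ at the cost of doubling the bound.

The gradients of $G$ at distinct points $u^{(1)},\dots,u^{(k)}$ form a nondegenerate Gaussian vector. Otherwise a nonzero exponential polynomial $\sum_l(a_l^\top\omega)e^{\mathrm i\omega^\top u^{(l)}}$ would vanish on a set of positive Lebesgue measure. Our tuples have bounded diameter and are $1/k$-separated. By stationarity and compactness, the joint density of the difference quotients is therefore at most $C_k$ for small $\varepsilon$.

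A union bound now gives a probability of at most
$$o(1)+C_kh^{-d}\varepsilon^{-(d-1)k}\varepsilon^{(d-1/4)k}=o(1)+C_kh^{-d}\varepsilon^{3k/4}.$$
This tends to zero for large $k$, which proves the claim.

Within distance $\varepsilon^2$ of the point supplied by the claim, we have $|\nabla G_n|>\varepsilon/2$. Each crossing thus spends length at least $\varepsilon^2$ in this set. A path as in the statement contains $\lfloor L/\sqrt d\rfloor$ consecutive crossings. □

An *ascent path* is a path, parametrised by arc length, along which $f_n$ increases at rate at least $|\nabla f_n|/2$ almost everywhere.

**Theorem 5.2.** *If $\alpha<2/5$, then with high probability $\hat\theta$ is the only critical point of $f_n$ in $\mathcal D$. If $\alpha>2/5$ and $\eta>0$ is sufficiently small, then with high probability:*

*(i) all critical points in $\mathcal D$ satisfy $|\theta|\le r_nn^\eta$;*

*(ii) every point with $|\theta|\le r_nn^{-\eta}$ is within $hn^\eta$ of a local maximum;*

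*(iii) every ascent path starting at such a point stays within $hn^\eta$ of it.*

*Consequently, for $\alpha>2/5$, the largest $h$-separated set of local maxima in $\mathcal D$ has $n^{d\min(\alpha,\,5\alpha/2-1)+o_P(1)}$ elements.*

*Proof.* The first assertion follows from (13). Let $\alpha>2/5$. Then (i) holds because $|\nabla\bar f_n|\ge\kappa|\theta|/2$ on $\mathcal D$, while $\nabla L_n+\nabla Z_n\prec\sigma/h$.

Take $\eta<1/20$ so small that $2hn^\eta\le r_nn^{-\eta}$. Put $g(u)=f_n(hu)/\sigma$. Let $|hu_0|\le r_nn^{-\eta}$, and let $\mathcal B$ be the closed ball of radius $n^\eta$ about $u_0$. On all such balls,
$$|\nabla(g-G_n)|\le\frac h\sigma\big(Cr_nn^{-\eta}+O_\prec(n^{-1/2})\big)\le Cn^{-\eta}.$$
So the oscillation of $g$ on $\mathcal B$ is $\prec1$.

Choose $\varepsilon$ as in Lemma 5.1, with $\zeta\le\eta/5$. Inside $\mathcal B$, the set $E=\{|\nabla g|>\varepsilon/4\}$ contains $\{|\nabla G_n|>\varepsilon/2\}$. Let $l(u)$ be the infimum of the length spent in $E$ by paths in $\mathcal B$ from $u_0$ to $u$. For $u\in\partial\mathcal B$, the lemma gives
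$$\tfrac\varepsilon8\,l(u)\ge c\varepsilon^3n^\eta>g(u)-g(u_0).\tag{17}$$
An ascent path from $u_0$ to $u$ within $\mathcal B$ gains at least $\varepsilon l(u)/8$. It therefore cannot reach $\partial\mathcal B$, which proves (iii).

For (ii) we use a penalisation in the manner of Ekeland [19]. By (17), $g-\varepsilon l/8$ attains its maximum at an interior point $u^*$ of $\mathcal B$. Since $l$ is 1-Lipschitz, $|\nabla g(u^*)|\le\varepsilon/8$. A ball about $u^*$ therefore misses $E$, and $l$ is constant on it. Thus $u^*$ is a local maximum of $g$.

The count follows from (i) and (ii) by comparing volumes and letting $\eta\to0$. □

### 5.3 Convergence Analysis of ANNICA

Put
$$\gamma=\ell\big(2\phi(0)-\|\phi'\|^2\big)=\ell\Big(\sqrt{\tfrac2\pi}-\tfrac1{4\sqrt\pi}\Big)>0,\qquad\kappa_n=\kappa+\frac\gamma{nh^3}.$$

**Lemma 5.2.** *Uniformly for $|\theta|\le2r_0$,*
$$\tau^*=-\kappa+O(|\theta|+n^{-c})+O_\prec(\rho),\qquad\tau=-\kappa_n\big(1+O(|\theta|)+o_P(1)\big).$$

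*Proof.* Append to each $w_i$ an independent variable $z_i$, uniform on $[-\sqrt3,\sqrt3]$. The enlarged model satisfies (A1) and (A2). Along the great circle $(x\cos\omega,\sin\omega)$, the second derivative of its contrast at $\omega=0$ is
$$\frac1n\sum_i\left[\frac{\sum_j\phi''(t_{ij})(z_i-z_j)^2}{h^2N_i}-\frac{\big(\sum_j\phi'(t_{ij})(z_i-z_j)\big)^2}{h^2N_i^2}-\frac{\sum_jt_{ij}\phi'(t_{ij})}{N_i}\right].$$
By Lemmas 4.1, 4.2 and 4.4, this satisfies the estimate claimed for $\tau^*$. Since $\phi'(0)=0$ and $\phi''(0)=-\phi(0)$, its average over the $z_i$ is exactly $\tau^*$. The expression is polynomially bounded, so the estimate survives this averaging.

It remains to evaluate the sum in (4). Fix $\varepsilon>0$. On cells in $\Omega$ at distance at least $C|\theta|+\varepsilon$ from $\partial\Omega$, the density $p_\theta$ is bounded below. There, by Bernstein's inequality, the cell count, $N_i$ and $\|\phi'\|^{-2}\sum_j\phi'(t_{ij})^2$ all equal $nh\,p_\theta(y_i)(1+o_P(1))$, uniformly. Each such cell contributes $\gamma/\ell+o_P(1)$ to the sum.

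The other $O((|\theta|+\varepsilon)/h)$ occupied cells contribute $O(1)$ each, by (6) and $\phi'^2\le C\phi$. Letting $\varepsilon\to0$ gives
$$nh^3(\tau^*-\tau)=\gamma+O(|\theta|)+o_P(1).$$
Since $\rho=\sqrt h/(nh^3)$, the estimate for $\tau$ follows. □

**Theorem 5.3.** *(i) Let $\alpha<2/5$. With high probability, ANNICA converges to $\hat\theta$ from every start with $|\theta|\le r_0/2$. The Jacobian of the iteration at $\hat\theta$ is*
$$I-\frac{\kappa nh^3}{\kappa nh^3+\gamma}\big(I+o_P(1)\big).$$
*With $\tau^*$ in place of $\tau$, the same convergence holds and the Jacobian is $o_P(1)$.*

*(ii) Let $\alpha>2/5$, and let $\eta>0$ be sufficiently small. With high probability, every ANNICA orbit started in $r_nn^{-\eta}\le|\theta|\le r_0/2$ remains in $\mathcal D$. Each of its accumulation points is a critical point satisfying*
$$\tfrac12r_nn^{-\eta}\le|\theta|\le r_nn^\eta.$$

*Proof.* (i) Combining (5), (13) and Lemma 5.2 gives
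$$\theta^+-\hat\theta=\Big(I-\frac\kappa{\kappa_n}\big(I+O(|\theta|)+o_P(1)\big)\Big)(\theta-\hat\theta)$$
uniformly on $\mathcal D$. For small $r_0$, the distance to $\hat\theta$ is multiplied by at most $1-\kappa/(2\kappa_n)$ at each step. As $\hat\theta=o_P(1)$, the orbit stays in $\mathcal D$ and converges. Letting $\theta\to\hat\theta$ gives the Jacobian. For $\tau^*$, the same argument applies with $\kappa$ in place of $\kappa_n$.

(ii) Now $|\tau|\asymp1/(nh^3)$, $\nabla f_n\prec1+\sigma/h$ and $\nabla^2f_n\prec\rho$. Hence $\xi\prec nh^3+h^{3/2}$, and (5) gives
$$\theta^+-\theta=\kappa_n^{-1}\big(I+O(r_0)+o_P(1)\big)\nabla f_n(\theta).$$
Along this segment, the gradient changes by a relative amount $\prec\rho/\kappa_n=O(\sqrt h)$. The polygon through the iterates is therefore an ascent path for as long as they lie in $\mathcal D$.

By Lemma 4.1 and the uniform bound $f_n-\bar f_n=o_P(1)$, the contrast is smaller on $\partial\mathcal D$ than anywhere in $\{|\theta|\le r_0/2\}$. So the orbit never leaves $\mathcal D$. Each step gains at least $c|\nabla f_n|^2/\kappa_n$, and $f_n$ is bounded. All accumulation points are thus critical, and Theorem 5.2(i) gives the upper bound.

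By Theorem 5.2(iii), the polygon penetrates the ball $\{|\theta|\le r_nn^{-\eta}\}$ by at most $hn^\eta\le\frac12r_nn^{-\eta}$. This gives the lower bound. □

## 6 An Example

Let $S$ be a standardised Beta$(5,5)$ variable, and let the other sources be uniform. Then $\ell=2\sqrt{11}$, $J=12/11$, $\kappa=1/11$ and $\gamma\simeq4.36$. The theorems give the following asymptotic behaviour.

- For $h=n^{-1/5}$, the maximiser is root-$n$ consistent and the contraction factor of ANNICA tends to zero.
- For $h=n^{-1/3}$, the maximiser is still root-$n$ consistent, but the contraction factor tends to $\gamma/(\kappa+\gamma)\simeq0.98$. With the corrected scalar (4), it tends to zero.
- For $h=n^{-1/2}$, there are $n^{(m-1)/4+o(1)}$ separated local maxima near the source. The highest lies at a distance of order $n^{-3/8}(\log n)^{-1/4}$. From a small fixed nonzero angle, ANNICA stalls at distance $n^{-1/4+o(1)}$.

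Unbounded sources, whitening with the sample covariance and growing dimension are not covered by our proofs.
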